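# NEAR–OPTIMAL TRAJECTORIES IN SUBLINEAR TIME, FOR BOUNDED COSTS ON A GRID

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study discretized trajectory optimization on a cubic grid with $n$ points, in a fixed dimension $m\ge2$. The traveling costs lie between two positive constants and are otherwise arbitrary: they need not be smooth, and they may depend on the direction of motion. We give a randomized algorithm that, with high probability, finds a path whose cost is within a factor $1+O((\log n)^{-1/5})$ of the global optimum, in time $n^{1-1/m+o(1)}$. In the plane, this is almost the time needed to write down a path across the grid. We extend the method to Markov Decision Problems with local transitions in which adjacent grid points can be reached with certainty. In particular, the solution of Tsitsiklis's discretized Hamilton–Jacobi equation on the unit cube can be approximated uniformly, to within $O((\log n)^{-1/5})$, in the same time. Finally, we show that the exponent $1-1/m$ is optimal, and that $\Omega(n)$ time is needed without randomization or without the bound on the costs.

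## I. INTRODUCTION

Suppose that a vehicle has to cross a cube in $\Re^m$, paying a cost per unit distance that depends on its position and possibly on its heading. On a grid with $n$ points, the search for a globally optimal trajectory becomes a shortest path problem or, if the Hamilton–Jacobi (HJ) equation is discretized by finite differences, a Markov Decision Problem. For costs that do not depend on the heading, Tsitsiklis [T] solved the latter in a single pass. The running time is $O(n\log n)$, or $O(n)$ for bounded costs and a modified discretization. His algorithms expand a wavefront through the entire grid.

When the costs are bounded above and below, an optimal trajectory visits only $O(n^{1/m})$ grid points. We ask whether the wavefront is still needed if we accept a nearly optimal trajectory. For slowly varying costs, one can simply use a coarser grid. Our interest is in arbitrary costs, where this fails: a road that is one grid point wide can halve the optimal cost, and it disappears under averaging. Optimizing over a random sample of the costs is also unsound. There are exponentially many paths, and some of them will look cheap by accident.

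We prove the following, for fixed $m\ge2$ and costs between two fixed positive constants.

(a) A path whose cost is within a factor $1+O((\log n)^{-1/5})$ of the optimum can be found, with high probability, in time $n^{1-1/m+o(1)}$ (Theorem 4.1). No restriction is placed on the shape of the optimal path.

(b) In the same time, we can approximate the whole cost–to–go function of the discretized HJ equation of [T] on the unit cube, with uniform error $O((\log n)^{-1/5})$ (Corollary 5.1). This follows from a result on Markov Decision Problems with local transitions, in which adjacent points can be reached with certainty and stopping is a decision (Theorem 5.1). That result allows direction dependent costs, for which the causality property used in [T] fails.

(c) Every algorithm with relative error at most $1/10$ needs time $\Omega(n^{1-1/m})$. It needs time $\Omega(n)$ if it is deterministic, or if the costs are unbounded (Theorem 6.1).

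Thus, linear time is optimal for deterministic methods even when approximation is allowed, whereas the randomized complexity in the plane is $n^{1/2+o(1)}$.

**Related research**

The one–pass approach of [T] and [S] has been extended to direction dependent costs [SV], and quasi–linear complexity has recently been obtained for noncausal discretizations [MM]. These methods examine every grid point that the wavefront passes. Fewer points suffice under further assumptions. The multilevel method of [AGL] relies on Lipschitz data and on the growth of the cost away from the optimal trajectories. The probing method of [K] assumes that the arc lengths are independent random variables.

The closest work concerns edit distance, which is a shortest path problem for monotone paths in a planar grid determined by two strings. Hierarchical sampling was used for this problem in [AKO]. Mao and Rubinstein [MR] observed that an alignment is nearly straight at most scales, and used this to save a quasi–polynomial factor. Our Lemma 2.2 is a version of their observation.

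An almost–linear approximation scheme for edit distance was then given in [O]. Our algorithm has the same general plan as that one. Tables of estimates are refined in rounds, a prediction rule chooses among subpaths using earlier tables, and every recursive request either descends in scale or goes back in the rounds. The result of [O] does not cover our problem, and ours does not give its relative error for small edit distances. The string algorithms use the fact that an alignment crosses each column exactly once, so that columns can be sampled. A trajectory can turn back or spiral, and in a finite–difference discretization it is random. We deal with the first difficulty by sampling cells of space, and with the second by a conditioning argument. We also use one prediction rule for all subpaths, with a learning rate that depends on their deviation from a straight line. This removes the need for the preliminary estimates and predicted bands of [O], and yields an explicit error rate as well as the path itself.

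Several tools are borrowed. Rounding paths to a hierarchy of portals is familiar from [A]. The prediction rule is a variant of optimistic exponential weights [RS], with the correction term of [SL] and individual learning rates as in [CLW]. The estimator is a randomized multilevel Monte Carlo method [BG], applied to nested expectations as in [SW]. The conditioning argument uses Marton's coupling [M]. We prove the versions that we need.

**Summary of the paper**

Section II defines the shortest path problem and a hierarchy of scales. Section III describes an iteration and shows that it needs far fewer rounds than there are scales. Section IV evaluates this iteration by sampling. Section V treats Markov Decision Problems and the discretized HJ equation. Section VI contains the lower bounds, and Section VII discusses limitations.

## II. PROBLEM FORMULATION AND A HIERARCHY OF SCALES

Let $Q=\{0,\ldots,N\}^m$, $n=(N+1)^m$, and $\ell=\lceil\log_2N\rceil$. We write $|x|=\sum_i|x_i|$. We are given a directed graph on $Q$ with arc lengths $a(x,y)$, and a positive integer $\Lambda$.

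**Assumption 2.1:** (a) Every arc $(x,y)$ satisfies $|x-y|\le\ell$ and $a(x,y)\ge|x-y|$.
(b) If $x,y\in Q$ and $|x-y|=1$, then $(x,y)$ is an arc and $a(x,y)\le\Lambda$.

We treat $m\ge2$ and $\Lambda$ as constants, on which the $O(\cdot)$ notation may depend, and we take $N$ sufficiently large. An arithmetic operation, a random bit, or an inquiry about one arc takes unit time.

Let $d(x,y)$ be the length of a shortest path from $x$ to $y$. Any two points are joined by a *staircase* of $|x-y|$ unit arcs. Hence,

$$|x-y|\le d(x,y)\le\Lambda|x-y|,\qquad |d(x,y)-d(x',y')|\le\Lambda(|x-x'|+|y-y'|).\tag{2.1}$$

We seek a short path from $x_0$ to $x_f\ne x_0$. Let $D=|x_0-x_f|$ and $d^*=d(x_0,x_f)$. By Eq. (2.1), Dijkstra's algorithm finds a shortest path between points at distance $\ell^{O(1)}$ in time $\ell^{O(1)}$. We may therefore assume that $D>\ell^4$.

Let $b$ be the least power of two with $b\ge\ell^{1/50}$, and let $L$ be the largest integer with $\ell^3b^L\le\Lambda D$. Note that $L=O(\ell/\log\ell)$. For $k=0,\ldots,L$, define

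$$\rho_0=\lceil\Lambda D/(\ell^2b^L)\rceil,\qquad \rho_k=b^k\rho_0,\qquad w_k=\ell^2\rho_k .$$

Then $\ell\le\rho_0\le b\ell$ and $\Lambda D\le w_L\le2\Lambda D$.

A *portal* of level $k$ is a point of $Q$ whose coordinates are multiples of $\rho_k$. Rounding down the coordinates of $x\in[0,N]^m$ gives a portal $[x]_k$ within distance $m\rho_k$ of $x$. A *leg* of level $k$ is a pair $e=(x,y)$ of such portals with $|x-y|\le2w_k$. Let $E_k$ be the set of these legs, and put $|e-e'|=|x-x'|+|y-y'|$.

A *cell* of level $k$ is a cube $w_k(i+[0,1)^m)$, with $i$ an integer vector, that meets $Q$. A leg belongs to the cell of its level that contains its first point. Each cell has $\ell^{O(1)}$ legs. For a set $\mathcal C$ of cells of one level, let $\mathcal C^+$ consist of the cells whose index $i$ is within 2, in every coordinate, of the index of a member of $\mathcal C$.

Let $e=(x,y)\in E_k$, with $k\ge1$. A *route* for $e$ is a sequence $z=(z_0,\ldots,z_b)$ with $z_0=x$ and $z_b=y$, such that every $(z_{i-1},z_i)$ is in $E_{k-1}$. A route stays within distance $2w_k$ of $x$. The *straight route* is $\bar z_i=x+i(y-x)/b$. It is indeed a route, because the coordinates of $(y-x)/b$ are multiples of $\rho_{k-1}$. The *deviation* of a route is

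$$\vartheta(z)=\min\Big\{1,\ \frac1\ell+\frac1{w_k}\sum_{i=1}^{b-1}|z_i-\bar z_i|\Big\}.$$

A route is *admissible* if no cell of level $k-1$ contains more than $\nu=3m\Lambda^2$ of its legs, counted with multiplicity. Let $Z(e)$ be the set of admissible routes for $e$, and let $E_k'$ be the set of legs for which $Z(e)$ is nonempty. The straight route serves only for comparison and need not be admissible. There are at most $(4\ell^2+1)^m$ choices for each point of a route, so

$$\log|Z(e)|=O(b\log\ell).\tag{2.2}$$

We now describe an optimal path in these terms. This description is used only in the analysis. Join the nodes of a shortest path from $x_0$ to $x_f$ by segments, and let $\kappa=d^*/w_L\in[1/(2\Lambda),1]$. Traverse each arc $(x,y)$ at constant speed, in time $a(x,y)/\kappa$. This gives a curve $\gamma:[0,w_L]\mapsto[0,N]^m$ of speed at most 1.

Divide $[0,w_L]$ into intervals of length $w_k$, called the intervals of level $k$. To such an interval $I=[\tau,\tau+w_k]$ we associate the leg

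$$e(I)=([\gamma(\tau)]_k,[\gamma(\tau+w_k)]_k).$$

If $k\ge1$, we also associate the sequence $z(I)$ that has the same endpoints and has interior points $z_i=[\gamma(\tau+iw_{k-1})]_{k-1}$.

**Lemma 2.1:** (a) If $I$ has level 0, then $d(e(I))/w_0=\kappa+O(\ell^{-2})$.
(b) If $I$ has level $k\ge1$, then $z(I)\in Z(e(I))$.

**Proof:** Subpaths of a shortest path are shortest paths, and each of their arcs has length at most $\Lambda\ell\le\Lambda\rho_0$. Suppose that $\tau\le\tau'$ and that $x,y\in Q$ are within distance $m\rho_k$ of $\gamma(\tau)$ and $\gamma(\tau')$, respectively. Comparing $x$ and $y$ with nearby nodes of the path, and using Eq. (2.1), we obtain

$$d(x,y)=\kappa(\tau'-\tau)+O(\rho_k).\tag{2.3}$$

This proves (a). For (b), note that $\rho_k=o(w_{k-1})$. Consecutive points of $z(I)$ are at distance at most $w_{k-1}+2m\rho_k\le2w_{k-1}$, so $z(I)$ is a route. If $z_i$ and $z_j$, with $i<j$, are in the same cell of level $k-1$, then $d(z_i,z_j)\le\Lambda mw_{k-1}$. Equation (2.3) gives $j-i\le2m\Lambda^2+o(1)$, which proves admissibility. **Q.E.D.**

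Choose a point uniformly at random in $[0,w_L]$, and let $I_k$ be the interval of level $k$ that contains it.

**Lemma 2.2:** $\displaystyle\sum_{k=1}^L\mathbf E\sqrt{\vartheta(z(I_k))}=O(b^{1/2}\ell^{3/4})$.

**Proof:** Let $v_k$ be the average velocity of $\gamma$ over $I_k$. The sequence $v_L,\ldots,v_0$ is a martingale whose Euclidean norm is at most 1. Its increments are orthogonal, so $\sum_k\mathbf E\|v_{k-1}-v_k\|_2^2\le1$. By the Cauchy–Schwarz inequality, $\sum_k\mathbf E|v_{k-1}-v_k|\le\sqrt{mL}$.

Let $I_k=[\tau,\tau+w_k]$. Adding the displacements over its first $i$ subintervals, we get

$$|\gamma(\tau+iw_{k-1})-\gamma(\tau)-iw_{k-1}v_k|\le w_k\,\mathbf E\big[\,|v_{k-1}-v_k|\ \big|\ I_k\big].$$

After rounding, the same bound holds for $|z_i-\bar z_i|$, with an extra term $2m\rho_k$. Therefore,

$$\sum_{k=1}^L\mathbf E\,\vartheta(z(I_k))\le\frac L\ell+\frac{2mbL}{\ell^2}+b\sqrt{mL}=O(b\sqrt\ell).$$

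The result follows from the Cauchy–Schwarz inequality and $L\le\ell$. **Q.E.D.**

## III. AN ITERATION THAT NEEDS FEW ROUNDS

Dynamic programming would evaluate a leg by minimizing over its routes. By Eq. (2.2), there may be exponentially many routes, and their minimum cannot be estimated reliably from a small sample. An average over routes can be estimated, provided that the distribution is fixed in advance. We will therefore proceed in rounds, and choose the distribution for each round from the results of the earlier ones.

In this section, we define the iteration on all legs and ignore its computational cost. Let

$$T=\lceil\ell^{0.99}\rceil,\qquad\zeta=\ell^{-2}.$$

For $t=0,\ldots,T$, we will define a *label* $u_k^t(e)$ that estimates $d(e)/w_k$. At level 0, we let $u_0^t(e)=d(e)/w_0$ for all $t$. For $k\ge1$, we start with $u_k^0(x,y)=\Lambda|x-y|/w_k$.

For a route $z$ of a leg of level $k$, let

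$$c^t(z)=\frac1b\sum_{i=1}^bu_{k-1}^t(z_{i-1},z_i).$$

In round $t\ge1$, every $e\in E'_k$ has a probability distribution $\pi_e^t$ on $Z(e)$, to be specified shortly. These distributions define a linear map $A_k^t$ by

$$(A_k^tu)(e)=\sum_{z\in Z(e)}\pi_e^t(z)\,\frac1b\sum_{i=1}^bu(z_{i-1},z_i).$$

Its entries are nonnegative and its rows sum to 1. For a function $\mu$ on $E_k'$, with positive part $\mu^+$, let

$$(\Psi_k^t\mu)(e)=\min\Big\{u_k^{t-1}(e),\ \min_{e'\in E_k'}\big[\mu^+(e')+\Lambda|e-e'|/w_k\big]\Big\},\qquad e\in E_k.$$

Both maps are nonexpansive in the maximum norm, which we denote by $\|\cdot\|$. The new labels are $u_k^t=\Psi_k^t\mu_k^t$, where $\mu_k^t$ is an estimate of $A_k^tu_{k-1}^t$. We will arrange in Section IV that, with high probability,

$$\|\mu_k^t-A_k^tu_{k-1}^t\|\le\zeta,\qquad1\le k\le L,\quad1\le t\le T.\tag{3.1}$$

Whatever the estimates are, the labels lie in $[0,2\Lambda]$, are nonincreasing in $t$, and satisfy

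$$|u_k^t(e)-u_k^t(e')|\le\Lambda|e-e'|/w_k.\tag{3.2}$$

For $k=0$, this follows from Eq. (2.1). For $k\ge1$, it follows from

$$u_k^t(e)=\min\Big\{u_k^0(e),\ \min_{1\le s\le t}\ \min_{e'\in E_k'}\big[(\mu_k^s)^+(e')+\Lambda|e-e'|/w_k\big]\Big\}.\tag{3.3}$$

Only legs with $|e-e'|\le2w_k$ matter in Eq. (3.3) and in the definition of $\Psi_k^t$. Thus, the labels on a set $\mathcal C$ of cells depend only on the estimates on $\mathcal C^+$.

We now specify the distributions. Fix $e\in E_k'$, and let $Z=Z(e)$ and $q=1/(\ell|Z|)$. For $z\in Z$, define

$$\phi^t_z=c^t(z)-c^t(\bar z),\qquad\Delta_z^t=\phi_z^t-\phi_z^{t-1},\qquad\eta_z=\frac1{8\Lambda\sqrt{\vartheta(z)}}.$$

For $s\in\Re^Z$, let

$$F(s)=\max_{\lambda\in\Re}\Big[\lambda-\sum_{z\in Z}\frac q{\eta_z}\exp\big(\eta_z(\lambda-s_z)\big)\Big].\tag{3.4}$$

At the unique maximizer, the numbers $\pi(s)_z=q\exp(\eta_z(\lambda-s_z))$ sum to 1. The expression in brackets is jointly concave in $(\lambda,s)$. Hence $F$ is concave, and $\pi(s)$ is a supergradient at $s$. Let

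$$s^0=0,\qquad s_z^t=s_z^{t-1}+\phi_z^t+\eta_z(\Delta_z^t)^2 .$$

We take $\pi_e^t$ to be a distribution within distance $\zeta$, in the 1–norm, of $\pi(s^{t-1}+\phi^{t-1})$. It is computed by bisection on $\lambda$, in time $|Z|\ell^{O(1)}$. Note that $A_k^t$ and $\Psi_k^t$ depend only on labels from rounds before $t$.

**Lemma 3.1:** For every $z\in Z(e)$,

$$\sum_{t=1}^T(A_k^tu_{k-1}^t)(e)\le\sum_{t=1}^Tc^t(z)+O\big(b\log\ell\,\sqrt{\vartheta(z)}\big)+2\Lambda\zeta T.$$

**Proof:** By Eq. (3.2) and the bounds on the labels, $|\phi_z^t|\le2\Lambda\vartheta(z)$, so $|\Delta_z^t|\le4\Lambda\vartheta(z)$. The sequences $c^t(z)$ and $c^t(\bar z)$ are monotone and lie in $[0,2\Lambda]$, so $\sum_t|\Delta_z^t|\le4\Lambda$. Consequently, for every $z\in Z$,

$$\eta_z|\Delta_z^t|\le\frac12,\qquad\eta_z\sum_{t=1}^T(\Delta_z^t)^2\le2\Lambda\sqrt{\vartheta(z)}.\tag{3.5}$$

Let $p^t=s^{t-1}+\phi^{t-1}$ and $\pi^t=\pi(p^t)$. Then $s_z^t=p_z^t+\Delta_z^t+\eta_z(\Delta_z^t)^2$. In the definition of $F(s^t)$, use the value of $\lambda$ that is optimal for $p^t$. Since $\exp(-\xi-\xi^2)\le1-\xi$ for $|\xi|\le1/2$, we obtain

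$$F(s^t)-F(p^t)\ge\sum_z\frac{\pi_z^t}{\eta_z}\Big[1-\exp\big(-\eta_z\Delta_z^t-(\eta_z\Delta_z^t)^2\big)\Big]\ge\langle\pi^t,\Delta^t\rangle .$$

Concavity gives $F(p^t)-F(s^{t-1})\ge\langle\pi^t,\phi^{t-1}\rangle$. Adding these inequalities and summing over $t$,

$$\sum_{t=1}^T\langle\pi^t,\phi^t\rangle\le F(s^T)-F(0).$$

Taking $\lambda=0$ in Eq. (3.4) shows that $F(0)\ge-8\Lambda/\ell$. Keeping only the term for $z$ in the sum shows that $F(s)\le s_z+\ln(1/q)/\eta_z$. Using Eq. (3.5), we conclude that

$$\sum_t\langle\pi^t,\phi^t\rangle\le\sum_t\phi_z^t+\big(2+8\ln(1/q)\big)\Lambda\sqrt{\vartheta(z)}+8\Lambda/\ell .$$

Now add $\sum_tc^t(\bar z)$ to both sides, and use Eq. (2.2) and $1/\ell\le\sqrt{\vartheta(z)}$. Replacing $\pi^t$ by $\pi_e^t$ changes each term by at most $2\Lambda\zeta$. **Q.E.D.**

Thus, the loss incurred by choosing the distributions in advance is small when the optimal route is nearly straight. By Lemma 2.2, this is the case at most levels. Let $e^*=([x_0]_L,[x_f]_L)$.

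**Lemma 3.2:** If Eq. (3.1) holds, then $u_L^T(e^*)\le\kappa+o(\ell^{-1/5})$.

**Proof:** Regard the labels as fixed, and let

$$U_k=\mathbf E\,\frac1T\sum_{t=1}^Tu_k^t(e(I_k)),$$

where the expectation is over the intervals of Section II. For $e\in E'_k$, Eq. (3.1) gives $u_k^t(e)\le(A_k^tu_{k-1}^t)(e)+\zeta$. By Lemma 2.1(b), we can apply Lemma 3.1 with $e=e(I_k)$ and $z=z(I_k)$.

The legs of $z(I_k)$ are the legs associated with the $b$ subintervals of $I_k$, except that the two outer endpoints are rounded at level $k$ rather than $k-1$. By Eq. (3.2), this changes $c^t$ by $O(\rho_k/w_k)=O(\ell^{-2})$. Hence,

$$U_k\le U_{k-1}+O(\ell^{-2})+O\Big(\frac{b\log\ell}T\Big)\,\mathbf E\sqrt{\vartheta(z(I_k))}.$$

We sum over $k$ and use Lemmas 2.1(a) and 2.2, to obtain

$$U_L\le\kappa+O(1/\ell)+O\big(b^{3/2}\ell^{3/4}\log\ell\,/\,T\big)=\kappa+O(\ell^{-0.21}\log\ell).$$

Since the labels are nonincreasing in $t$, we have $u_L^T(e^*)\le U_L$. **Q.E.D.**

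The labels are turned into a path by a recursive procedure $\mathsf P_k(e)$, where $e=(x,y)$. If $k=0$, it returns a shortest path. Otherwise, it finds the smallest of the numbers

$$u_k^0(e)\qquad\text{and}\qquad c^T(z)+\Lambda|e-e'|/w_k,\tag{3.6}$$

where $e'=(x',y')\in E_k'$, $|e-e'|\le2w_k$, and $z\in Z(e')$. If $u_k^0(e)$ is smallest, it returns a staircase from $x$ to $y$. If not, it returns a staircase from $x$ to $x'$, followed by the paths $\mathsf P_{k-1}(z_{i-1},z_i)$, $i=1,\ldots,b$, and a staircase from $y'$ to $y$. We allow a path to repeat nodes.

**Lemma 3.3:** If Eq. (3.1) holds, the path $\mathsf P_k(e)$ has length at most $w_k(u_k^T(e)+k\zeta)$.

**Proof:** This is clear for $k=0$. For $k\ge1$, Eq. (3.1) and the monotonicity of the labels give $\mu_k^t(e')\ge\min_{z\in Z(e')}c^T(z)-\zeta$ for all $t$. By Eq. (3.3), the smallest number in (3.6) is at most $u_k^T(e)+\zeta$. By induction, the length of the returned path, divided by $w_k$, exceeds this number by at most $(k-1)\zeta$. **Q.E.D.**

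## IV. AN ALGORITHM WITH SUBLINEAR COMPLEXITY

We now construct the estimates $\mu_k^t$. A cell contains up to $b^m$ cells of the next lower level, and we would like to examine about $b^{m-1}$ of them. Such a sample gives a noisy estimate. Reducing the noise to $\zeta$ at every level would require about $\zeta^{-2}$ repetitions per level, which is far more than the factor $b$ that was saved. Instead, we will control the bias at every level, and reduce the noise only once in $R$ levels, where

$$R=\lceil\log_2\ell\rceil .$$

We use the following consequence of Nemirovski's inequality [DGVW]. If $\bar X$ is the average of $r$ independent copies of a random vector $X$ with at most $n_0\ge3$ components, then

$$\mathbf E\|\bar X-\mathbf EX\|^2\le\frac{22\ln n_0}r\,\mathbf E\|X\|^2.\tag{4.1}$$

Fix a round $t$ and a level $j$ that is a multiple of $R$. Regard the labels of earlier rounds, and the labels $u_j^t$, as given. For the levels $k$ with $j<k\le j+R$, define the target values

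$$u_j^*=u_j^t,\qquad\mu_k^*=A_k^tu_{k-1}^*,\qquad u_k^*=\Psi_k^t\mu_k^* .$$

Let $J=R^2$. Let $\alpha_i=2^{-i-1}$ for $0\le i<J$, and $\alpha_J=2^{-J}$. We introduce two randomized procedures, $\mathsf M_k$ and $\mathsf U_k$, which estimate $\mu_k^*$ and $u_k^*$ on the legs of a set $\mathcal C$ of cells of level $k$. A call on an empty set does nothing.

1. $\mathsf U_j(\mathcal C)$ returns the labels $u_j^t$ on $\mathcal C$.

2. $\mathsf M_k(\mathcal C)$ selects each cell of level $k-1$ inside $\mathcal C^+$ independently, with probability $1/b$. It calls $\mathsf U_{k-1}$ once, on the set of selected cells. It multiplies the result by $b$, extends it by zero to the other cells, and applies $A_k^t$.

3. $\mathsf U_k(\mathcal C)$, for $k>j$, draws $i\in\{0,\ldots,J\}$ with probability $\alpha_i$ and makes $2^i$ independent calls to $\mathsf M_k(\mathcal C^+)$. Let $\bar M_r$ be the average of the first $2^r$ results. The procedure returns
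$$\frac{\Psi_k^t\bar M_i-\Psi_k^t\bar M_{i-1}}{\alpha_i},$$
where the second term is omitted if $i=0$.

To keep track of the work, we give a cell of level $k$ the *weight* $\omega_k=b^{(m-1)k}$. The weight of a call is the total weight of the cells in its argument.

**Lemma 4.1:** There is a number $H=\exp(O(R\log R))$ with the following property. If $C$ is a cell of level $k$, with $j<k\le j+R$, then the output $M$ of $\mathsf M_k(\{C\})$ satisfies

$$\|\mathbf EM-\mu_k^*\|\le\zeta/4,\qquad\mathbf E\|M\|^2\le H,$$

on the legs of $C$. Furthermore, the expected total weight of this call and all its descendants is at most $H\omega_k$.

**Proof:** The number of cells in an argument grows by at most a factor $(25b)^m$ per level. Thus, all vectors that arise have at most $n_0$ components, where $\ln n_0=O(R^2)$.

For each level $r$, we will find numbers $\beta_r$ and $\sigma_r\ge1$ such that the output $U$ of any call to $\mathsf U_r$ that can arise satisfies $\|\mathbf EU-u_r^*\|\le\beta_r$ and $\mathbf E\|U\|^2\le\sigma_r^2$. We start with $\beta_j=0$ and $\sigma_j=2\Lambda$.

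Consider first a call to $\mathsf M_r$. Its output is $M=\tilde AU$, where $\tilde A$ is obtained from $A_r^t$ by multiplying the columns of selected cells by $b$ and the other columns by zero. The matrix $\tilde A$ is nonnegative and has mean $A_r^t$. The bounds on $U$ hold conditionally on the selection. It follows that

$$\|\mathbf EM-\mu_r^*\|\le\beta_{r-1}.\tag{4.2}$$

By admissibility, the entries of a row of $A_r^t$ that correspond to a single cell add up to at most $\nu/b$. Each row sum $\Sigma$ of $\tilde A$ is therefore a sum of independent variables in $[0,\nu]$, with total mean 1. Since $\exp(\xi)\le1+2\xi$ on $[0,1]$, we have $\mathbf E\exp(\Sigma/\nu)\le\exp(2)$. By Markov's inequality and a union bound, the largest row sum exceeds $\nu(2+\ln n_0+\xi)$ with probability at most $\exp(-\xi)$. Its second moment is thus $O(R^4)$, and

$$\mathbf E\|M\|^2=O(R^4)\,\sigma_{r-1}^2.\tag{4.3}$$

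Consider next a call to $\mathsf U_r$. Equations (4.1) and (4.3) give

$$\mathbf E\|\bar M_i-\mathbf EM\|^2=O(R^6)\,2^{-i}\sigma_{r-1}^2.$$

The expected output telescopes to $\mathbf E\,\Psi_r^t\bar M_J$. Since $\Psi_r^t$ is nonexpansive, we can take

$$\beta_r=\beta_{r-1}+O(R^3)\,2^{-J/2}\sigma_{r-1}.$$

Since $\Psi_r^t$ has values in $[0,2\Lambda]$ and $\alpha_i\ge2^{-i-1}$, we also have

$$\mathbf E\|U\|^2\le8\Lambda^2+\sum_{i=1}^J2^{i+1}\,\mathbf E\|\bar M_i-\bar M_{i-1}\|^2=O(R^8)\,\sigma_{r-1}^2.$$

After at most $R$ levels, $\sigma_r=\exp(O(R\log R))$ and $\beta_r\le2^{-R^2/2}\exp(O(R\log R))$. The latter is less than $\zeta/4$, because $\zeta\ge4^{-R}$. The first two claims now follow from Eqs. (4.2)–(4.3).

Finally, a call to $\mathsf M_r(\mathcal C)$ selects at most $5^mb^{m-1}|\mathcal C|$ cells on the average. The expected weight of its subcall is thus at most $5^m$ times its own. A call to $\mathsf U_r$ makes $\sum_i\alpha_i2^i\le J+1$ subcalls on the average, each of at most $5^m$ times its weight. The recursion has depth at most $2R$, and the last claim follows. **Q.E.D.**

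We call the restriction of $\mu_k^t$ to a cell $C$ a *block*, and give it the weight $\omega_k$. To compute it, let $j$ be the largest multiple of $R$ that is smaller than $k$. A *trial* averages $r=\lceil H\ell^5\rceil$ independent outputs of $\mathsf M_k(\{C\})$. A trial is abandoned, and returns zero, if the total weight of its calls is about to exceed $10rH\omega_k$. The block is defined as the componentwise median of $2\ell^2+1$ independent trials.

Each block has its own independent random bits. This defines all blocks, in order of increasing $t$ and, within a round, of increasing $k$. The algorithm computes a block only when it is first needed, and stores it in a search tree.

**Lemma 4.2:** Equation (3.1) holds with probability at least $1-n^{-2}$.

**Proof:** Consider a block. Condition on the random bits of all earlier rounds, and on those of the same round up to level $j$. This fixes all the data in Lemma 4.1.

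By that lemma, Eq. (4.1), and Markov's inequality, a trial that is run to completion has error above $\zeta/2$ with probability at most $1/10$. A trial is abandoned with probability at most $1/10$. By Hoeffding's inequality, the median is within $\zeta/2$ of $\mu_k^*$, except with probability $\exp(-\Omega(\ell^2))$. There are at most $nLT$ blocks. With probability at least $1-n^{-2}$, we therefore have $\|\mu_k^t-\mu_k^*\|\le\zeta/2$ for all $k$ and $t$.

Assume that this is so. If $k=j+1$, then $u_{k-1}^t=u_{k-1}^*$. Otherwise, levels $k-1$ and $k$ have the same $j$, and $\|u_{k-1}^t-u_{k-1}^*\|\le\zeta/2$ because $\Psi_{k-1}^t$ is nonexpansive. In both cases $\|A_k^tu_{k-1}^t-\mu_k^*\|\le\zeta/2$, and Eq. (3.1) follows. **Q.E.D.**

**Lemma 4.3:** A block of level $k$, together with all blocks on which it depends, can be computed in time $\Gamma\omega_k$, where $\Gamma=\exp(O(\ell\log\log\ell/\log\ell))$.

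**Proof:** Define the *rank* of a block of level $k$ and round $t$ to be $t+\lceil k/R\rceil$. The calls in its trials have total weight at most $\exp(O(R\log R))\,\omega_k$. For each cell in the argument of a call, we need the following data.

(a) A call to $\mathsf M_r$ needs the distributions $\pi_e^t$. These require labels of level $r-1$, from rounds before $t$, on $O(b^m)$ cells.

(b) A call to $\mathsf U_r$, with $r>j$, needs the labels $u_r^{t-1}$.

(c) A call to $\mathsf U_j$ needs the labels $u_j^t$.

Labels of level 0 are computed directly, in time $\ell^{O(1)}$ per cell. By Eq. (3.3), the other labels on a cell are obtained from $O(T)$ blocks. In cases (a) and (b), these blocks belong to earlier rounds and have level at most $k$. In case (c), they have level $j$, and $j/R<\lceil k/R\rceil$. In all cases, their rank is smaller than that of the block being computed.

By Eq. (2.2), the remaining work is at most $W=\exp(O(b\log\ell))$ per cell, even if all routes are enumerated. Hence, for some $H_1=\exp(O(R\log R))$, a block needs time $WH_1\omega_k$ of its own, and requests blocks of smaller rank with total weight at most $H_1\omega_k$. By induction, a block of rank $p$ takes total time at most $W(2H_1)^p\omega_k$.

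Since $p\le T+L/R+1$, the logarithm of $W(2H_1)^p$ is

$$O(b\log\ell+TR\log R+L\log R)=O(\ell\log\log\ell/\log\ell).$$

**Q.E.D.**

The complete algorithm returns a staircase from $x_0$ to $[x_0]_L$, the path $\mathsf P_L(e^*)$, and a staircase from $[x_f]_L$ to $x_f$. If Eq. (3.1) holds, Lemmas 3.2 and 3.3 bound its length by

$$w_L\big(\kappa+o(\ell^{-1/5})+L\zeta\big)+O(\rho_L)=d^*\big(1+o(\ell^{-1/5})\big),$$

where we have used $w_L\le2\Lambda d^*$.

There are at most $b^{L-k}$ calls to $\mathsf P_k$. Each needs $\ell^{O(1)}$ blocks of level $k-1$, the enumeration of $\exp(O(b\log\ell))$ routes, and $O(w_k)$ time for the staircases. Because $m\ge2$, we have $b^{L-k}\omega_k\le\omega_L=O(D^{m-1})$. We have proved the following.

**Theorem 4.1:** Fix $m\ge2$ and $\Lambda$, and let Assumption 2.1 hold. Given $x_0\neq x_f$, the algorithm returns a path from $x_0$ to $x_f$ whose length, with probability at least $1-n^{-2}$, is at most $(1+\ell^{-1/5})\,d(x_0,x_f)$. Its running time is always at most

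$$|x_0-x_f|^{m-1}\,N^{O(\log\log\log N/\log\log N)}\le n^{1-1/m+o(1)}.$$

**Remarks:**

1. For $m=2$, the time is at most $n^{o(1)}$ per unit length of the optimal path. One processor thus obtains a nearly optimal path in almost the time, $O(\sqrt n\log n)$, that the exact parallel algorithm of [T] achieves with $\sqrt n/\log n$ processors.

2. Lemma 4.3 is where the small number of rounds matters. With $T$ as large as $L$, the term $TR\log R$ would eliminate the savings.

## V. MARKOV DECISION PROBLEMS AND THE DISCRETIZED HJ EQUATION

A graph with a fixed set of directions suffers from digitization bias. Finite–difference discretizations avoid this by allowing random transitions. We now show that they reduce to the problem of Section II, with a small loss of accuracy.

Consider a controlled Markov chain on $Q$. At state $x$, a control $v$ costs $g(x,v)$ and leads to $y\in Q$ with probability $p(y\mid x,v)$. We are given a nonempty list $B\subset Q$ and terminal costs $f\ge0$ on $B$. At a state $x\in B$, we may stop and pay $f(x)$. Let $V(x)$ be the optimal expected total cost. Let $K$ be a fixed positive integer.

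**Assumption 5.1:** (a) We have $g(x,v)\ge1$, and $p(y\mid x,v)=0$ whenever $|x-y|>K$.
(b) If $x,y\in Q$ and $|x-y|=1$, some control of cost at most $K$ leads from $x$ to $y$ with certainty.
(c) Given $x$ and the values of a function $\psi$ near $x$, we can evaluate $\min_v[g(x,v)+\sum_yp(y\mid x,v)\psi(y)]$ in constant time.

For $0<|x-y|\le\ell$, let $c(x,y)$ be the optimal cost of the following auxiliary problem. We start at $x$, may stop at any state, and must stop within $3\ell$ steps. Stopping at $x'$ costs $K|x'-y|$. Finite horizon dynamic programming computes $c(x,y)$ in time $\ell^{O(1)}$.

Each step costs at least 1 and moves a distance of at most $K$. Hence $|x-y|/K\le c(x,y)\le K|x-y|$, and the arc lengths $Kc(x,y)$ satisfy Assumption 2.1 with $\Lambda=K^2$. Let $d_c$ be the shortest path distance for the lengths $c$, and let

$$V_c(x)=\min_{y\in B}\,[d_c(x,y)+f(y)].$$

**Lemma 5.1:** For all $x\in Q$, we have $V(x)\le V_c(x)\le V(x)+O\big(N\sqrt{(\log\ell)/\ell}\big)$.

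**Proof:** A policy for the auxiliary problem can be completed by a staircase to $y$, at a cost no larger than its stopping cost. Thus $V(x)\le c(x,y)+V(y)$, and the first inequality follows.

For the second, fix a nonrandomized policy from $x$ with expected cost at most $V(x)+1$. Since $V(x)\le KmN+\min_Bf$, it takes $O(N)$ steps on the average. Divide time into epochs of $r=\lfloor\ell/K\rfloor$ steps.

Condition on the history up to the beginning of an epoch. Let $X_0,\ldots,X_r$ be the states during the epoch, with the state held constant after stopping. Let $p_i$ be the conditional distribution of $X_{i+1}$ given $X_0,\ldots,X_i$. Let $p_i'$ be its conditional distribution when $X_r$ is also given, and let $\delta_i$ be the total variation distance between the two. By the chain rule for mutual information, the expected relative entropies of $p_i'$ with respect to $p_i$ add up to the entropy of $X_r$. That entropy is at most $m\ln(2\ell+1)$. The Pinsker and Cauchy–Schwarz inequalities give

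$$\sum_{i<r}\mathbf E\,\delta_i=O(\sqrt{\ell\log\ell}).\tag{5.1}$$

Fix a possible value $y$ of $X_r$. We steer the vehicle so as to reproduce the law of the epoch conditioned on $X_r=y$. Having produced $X_0,\ldots,X_i$, we make the decision that the original policy prescribes for this history. The resulting state has distribution $p_i$. Using a maximal coupling, we draw $X_{i+1}$ with distribution $p_i'$, so that it differs from the actual state with probability $\delta_i$. If they differ, we move to $X_{i+1}$ along a staircase. This takes at most $2K$ steps and costs at most $2K^2$.

This policy reaches $y$ within $(2K+1)r\le3\ell$ steps. It is randomized, but randomization cannot improve on the optimal cost of the auxiliary problem. Therefore,

$$d_c(X_0,y)\le\mathbf E\Big[\text{traveling cost of the epoch}+2K^2\sum_{i<r}\delta_i\ \Big|\ X_r=y\Big].$$

We average over $y$, use Eq. (5.1), and sum over the epochs, whose expected number is $O(N/\ell)$. The triangle inequality for $d_c$ completes the proof. **Q.E.D.**

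To approximate $V_c$, partition $Q$ into $O(\ell^m)$ boxes of diameter $O(N/\ell)$. Choose a starting point in each box. In each box that meets $B$, choose as a destination a point of $B$ with the smallest $f$. Apply Theorem 4.1 to every starting point and destination. Let $\hat V(x)$ be the best total cost found from the starting point in the box of $x$. By Eq. (2.1), the use of these representatives causes an error of $O(N/\ell)$. We thus obtain:

**Theorem 5.1:** Fix $m\ge2$ and $K$, and let Assumption 5.1 hold. In time $n^{1-1/m+o(1)}+O(|B|)$, we can compute a piecewise constant function $\hat V$ such that, with probability at least $1-1/n$,

$$\max_{x\in Q}|\hat V(x)-V(x)|=O(N\ell^{-1/5}).$$

We now turn to the equations of [T], in which the vehicle is forced to stop when it leaves the region. Let $h=1/N$ and $S=hQ$. Let $\partial S$ consist of the points outside $S$ of the form $x\pm he_i$, with $x\in S$ and $e_i$ a coordinate vector. The equations are $V=f$ on $\partial S$, and

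$$V(x)=\min_{\alpha\in\{-1,1\}^m}\ \min_\theta\Big[hg(x)\|\theta\|_2+\sum_{i=1}^m\theta_iV(x+h\alpha_ie_i)\Big],\qquad x\in S,\tag{5.2}$$

where $\theta$ ranges over the unit simplex.

**Corollary 5.1:** Let $f\ge0$, and let $1\le g(x)\le K_0$ for a constant $K_0$. Assume that square roots take unit time. In time $n^{1-1/m+o(1)}$, we can compute a function that, with probability at least $1-1/n$, is within $O((\log n)^{-1/5})$ of the solution of Eq. (5.2) at every point of $S$.

**Proof:** Consider the problem in which we only allow controls $(\alpha,\theta)$ that remain in $S$ with certainty. At a point $x$ adjacent to $\partial S$, we may stop and pay $hg(x)$ plus the smallest value of $f$ at a neighbor of $x$. After multiplying the costs by $\sqrt m/h$, this problem satisfies Assumption 5.1; for part (c), see the Appendix of [T]. It has $O(N^{m-1})$ stopping states. Let $V'$ be its optimal cost, in the original units. By Theorem 5.1, it suffices to show that $V'-hK_0\le V\le V'$.

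The second inequality is clear, because we have restricted the policies. For the first, fix $x$, $\alpha$, and $\theta$, and write $x_i=x+h\alpha_ie_i$. Let $\mathcal I=\{i\mid x_i\in S\}$. Restricting $\theta$ to $\mathcal I$ and normalizing, unless the restriction is zero, we obtain

$$\sum_{i\in\mathcal I}\theta_iV'(x)\le hg(x)\|\theta\|_2+\sum_{i\in\mathcal I}\theta_iV'(x_i).$$

For $i\notin\mathcal I$, we have $V'(x)-hK_0\le f(x_i)$. It follows that the function equal to $V'-hK_0$ on $S$, and to $f$ on $\partial S$, satisfies Eq. (5.2) with $\le$ in place of equality. Successive approximation, started from this function, is nondecreasing, and it converges to $V$ [T, Section II]. Hence $V'-hK_0\le V$. **Q.E.D.**

## VI. LOWER BOUNDS

For the lower bounds, it suffices to use arcs between adjacent points, with a common length $g(x)$ for all arcs leaving $x$. We let $x_0=0$ and $x_f=Ne_1$, and count only the values of $g$ that an algorithm reads.

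**Theorem 6.1:** Consider an algorithm that, on every input, estimates $d(x_0,x_f)$ with relative error at most $1/10$, with probability at least $2/3$.
(a) If $g$ takes values in $\{1,2\}$, the algorithm reads an expected $\Omega(n^{1-1/m})$ values on some input.
(b) If, in addition, the algorithm is deterministic, it reads $\Omega(n)$ values on some input.
(c) If $g$ takes values in $\{1,n\}$, the algorithm reads an expected $\Omega(n)$ values on some input.

**Proof:** By a *line* we mean the set of points of $Q$ with given coordinates $x_2,\ldots,x_m$.

(a) If $g\equiv2$, the distance is $2N$. There are $\Omega(N^{m-1})$ lines whose fixed coordinates are all at most $N/(16m)$. If we change $g$ to 1 at all but at most $N/4$ points of one of these lines, the distance becomes at most $3N/2$. No estimate is acceptable for both inputs. On the input $g\equiv2$, the algorithm must therefore read from each of these lines with probability at least $1/3$.

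(b) On the same input, a deterministic algorithm must read more than $N/4$ values on each of these lines. Otherwise, we could change the unread values on that line to 1.

(c) Let $g=1$ on the faces $x_1=0$ and $x_1=N$, and on the $\Omega(N^{m-1})$ lines whose fixed coordinates are all even. Let $g=n$ elsewhere. On each of these lines, place an obstacle by setting $g=n$ at an independent, uniformly chosen point with $0<x_1<N$. The distance is now at least $n$, but becomes $O(N)$ if any one obstacle is removed. Hence, the algorithm must read each obstacle with probability at least $1/3$.

Fix a line, and condition on the other obstacles and on the random bits. Until its obstacle is found, the points of this line are read in a fixed order. The probability of finding the obstacle within $(N-1)/6$ readings is thus at most $1/6$. With probability at least $1/6$, the algorithm reads more than $(N-1)/6$ values on this line. Summing over the lines proves the result. **Q.E.D.**

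The corresponding time bounds apply to algorithms that return a path, since the length of the path can then be evaluated.

Parts (a) and (b) also apply to Eq. (5.2), with the same functions $g$. Take $f=h$ on the part of $\partial S$ where $x_1>1$, and $f=3$ elsewhere. If $g\equiv2$, then $2(1-x_1)$ is a subsolution, so $V(0)\ge2$. With one cheap line, $V(0)\le3/2+O(h)$. The exponent in Corollary 5.1 is therefore optimal as well.

## VII. DISCUSSION

For bounded costs and small fixed accuracy, Theorems 4.1 and 6.1 determine the randomized complexity of the discretized problem up to a factor $n^{o(1)}$. In the lower bound, the difficulty is to find which of $n^{1-1/m}$ parallel lines is cheap. The upper bound shows that an arbitrary terrain, with optimal paths that bend at every scale, is hardly more difficult.

These results are asymptotic. The error decreases slowly, the factor $n^{o(1)}$ is very large, and we do not propose the algorithm as a practical replacement for fast marching. As in [T], we have considered the discretized problem only, and not its convergence to a continuous one.

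The main question that remains is the dependence on the accuracy. Our analysis gives an error that is a small negative power of $\log n$, because Lemma 2.2 only makes a path moderately straight at a typical scale. We do not know whether a relative error $\epsilon$ can be attained in time $n^{1-1/m+\delta}\epsilon^{-C(\delta)}$ for every $\delta>0$. It would also be interesting to relax Assumption 5.1(b), so as to cover vehicles that cannot move freely in every direction.
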